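# A PLANE WAVE PROOF OF THE CONVERGENCE RATE OF THIN PLATE SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $z_i=u(t_i)+\varepsilon_i$, $i=1,\dots,n$, where the $t_i$ lie in a compact set $\Omega\subset\mathbb R^d$ and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Estimate $u$ by the thin plate smoothing spline of order $m>d/2$ with parameter $\lambda$, and let $R(\lambda)$ be the mean square error at the design points. Wahba (1979) derived the rate

$$\inf_\lambda ER(\lambda)=O(n^{-2m/(2m+d)}),\qquad u\in H^m(\Omega),$$

from a conjecture about eigenvalues. We give a short unconditional proof, valid for every unisolvent design. Here $H^m(\Omega)$ consists of restrictions of functions in $H^m(\mathbb R^d)$. The proof writes the trace of the smoothing matrix as an integral over plane waves, so that the inequality which bounds the bias also bounds the variance.

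Under an interior ball condition on $\Omega$ and a local lower bound on the density of the design, we also obtain this rate for the integrated error, and the rate $n^{-4m/(4m+d)}$ when $u$ has Wahba's integral representation. An example shows that equidistribution of the design is not enough for these two further results.

## 1. Introduction

The observations are

$$z_i=u(t_i)+\varepsilon_i,\qquad E\varepsilon_i=0,\qquad E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij},\qquad i,j=1,\dots,n. \tag{1.1}$$

The points $t_i$ are nonrandom, belong to a compact set $\Omega\subset\mathbb R^d$, and may change with $n$. Fix an integer $m>d/2$. Let $X$ be the Beppo Levi space of continuous functions on $\mathbb R^d$ whose distributional derivatives of order $m$ are square integrable, and put

$$J(f,g)=\sum_{i_1,\dots,i_m=1}^d\int_{\mathbb R^d}\frac{\partial^m f}{\partial x_{i_1}\cdots\partial x_{i_m}}\,\frac{\partial^m g}{\partial x_{i_1}\cdots\partial x_{i_m}}\,dx,\qquad J(f)=J(f,f).$$

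The null space of $J$ is the space $\mathcal P$ of polynomials of degree less than $m$, which has dimension $M=\binom{m+d-1}{d}$. The design is always assumed *unisolvent*: no nonzero member of $\mathcal P$ vanishes at all the $t_i$. Then for $\lambda>0$ the criterion

$$\frac1n\sum_{i=1}^n(z_i-f(t_i))^2+\lambda J(f) \tag{1.2}$$

has a unique minimizer $u_\lambda$ in $X$, and $X/\mathcal P$ is a Hilbert space under $J$. See Duchon (1977) and Meinguet (1979).

As in Wahba's Lemma 1, a function $u\in H^m(\Omega)$ is taken to have an extension in $X$, which we also call $u$. On a Lipschitz domain every function in the intrinsically defined Sobolev space has one (Stein (1970), Chapter VI).

There are two measures of error,

$$R(\lambda)=\frac1n\sum_{i=1}^n(u_\lambda(t_i)-u(t_i))^2,\qquad \bar R(\lambda)=\frac1{|\Omega|}\int_\Omega(u_\lambda-u)^2\,dt .$$

Wahba (1979) supposes that the design is equidistributed, that is,

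$$\frac1n\sum_{i=1}^n\phi(t_i)\to\frac1{|\Omega|}\int_\Omega\phi\,dt\quad\text{for all continuous }\phi. \tag{1.3}$$

She identifies $\bar R$ with $R$, and her proofs concern $R$. Our proof of her main theorem needs no condition on the distribution of the design. For the further results we use two conditions, in which $B(x,h)$ denotes a closed ball.

**(A)** There are $\kappa,h_0>0$ such that $\Omega\cap B(x,h)$ contains a ball of radius $\kappa h$ whenever $x\in\Omega$ and $0<h\le h_0$.

**(B)** There are $c>0$ and $\delta_n\to0$ such that every ball of radius $\delta_n$ inside $\Omega$ contains at least $cn\delta_n^d$ design points.

The closure of a bounded Lipschitz domain satisfies (A). A quasi-uniform design satisfies (B) with $\delta_n$ of order $n^{-1/d}$, which is smaller than we shall need.

Wahba's second theorem concerns functions of the form

$$u(t)=\int_\Omega E_m(t-s)\rho(s)\,ds+q(t),\qquad q\in\mathcal P,\quad \rho\in L_2(\Omega),\quad \int_\Omega\rho p=0\ \text{ for all }p\in\mathcal P. \tag{1.4}$$

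Here $E_m$ is the fundamental solution of $(-\Delta)^m$. It is a multiple of $|t|^{2m-d}$ for odd $d$ and of $|t|^{2m-d}\log|t|$ for even $d$.

The difficulty in the main theorem is to bound the trace of the smoothing matrix. For $d=1$ see Wahba (1975) and Craven and Wahba (1979). Cox (1984) treated a related multivariate spline by elliptic theory. Utreras (1988) proved the rate $n^{-2m/(2m+d)}$ for thin plate splines with quasi-uniform designs on Lipschitz domains, by comparing the eigenvalues with those of a continuous problem. Arbitrary designs can be reached through the piecewise polynomial approximation of Birman and Solomjak (1967); see van de Geer (2000) for the resulting entropy method.

The shortest route we know is that of Janz, Akhavan and Tsybakov (2026). For positive definite kernels of Sobolev type they bound the trace for all designs, by splitting the kernel into a part of low rank and a small remainder. The remainder is controlled by a cited sampling inequality on an auxiliary grid.

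Thus neither the rate nor the possibility of a design-free trace bound is new. Our contribution is a proof that needs no eigenvalue comparison, entropy bound, low rank approximation or sampling inequality. Given that the spline exists, it uses only the normal equations, the diagonalization of a symmetric matrix, Plancherel's theorem and Taylor's formula.

The closest idea is due to Avron et al. (2017); see also Bach (2017). For translation invariant positive definite kernels they express the trace as the integral of a "ridge leverage function" of the frequency, and they bound that function for the Gaussian kernel. Lemma 2 below is the thin plate counterpart of their identity. We observe that for thin plate splines a single fixed cutoff function bounds the integrand at all frequencies. Plane waves also serve as trial functions in Kröger's (1992) bound for Neumann eigenvalues.

We prove the following.

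i) If $u\in H^m(\Omega)$, then $\inf_\lambda ER(\lambda)=O(n^{-2m/(2m+d)})$ for arbitrary unisolvent designs.

ii) The same rate holds for $E\bar R$ under (A) and (B) with $\delta_n=O(n^{-1/(2m+d)})$.

iii) If $u$ has the form (1.4), then $\inf_\lambda ER(\lambda)$ and $\inf_\lambda E\bar R(\lambda)$ are $O(n^{-4m/(4m+d)})$ under (A) and (B) with $\delta_n=O(n^{-1/(4m+d)})$.

Statement i) is Wahba's main theorem with the eigenvalue conjecture and (1.3) removed. Its entire proof consists of Lemmas 1–3 and Theorem 1 of Section 2. The rest of that section proves ii) and iii) along familiar lines, and shows that both become false if (B) is replaced by (1.3).

## 2. Proofs, a counterexample

Write $(y,y')_n=n^{-1}\sum_i y_i\overline{y_i'}$ and $\|y\|_n^2=(y,y)_n$. Where a vector is expected, a function stands for its vector of values at the $t_i$. The letter $C$ denotes constants independent of $n$ and $\lambda$.

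Let $Sy$ be the minimizer of (1.2) for data $y\in\mathbb R^n$, and let $Ay$ be its vector of values. The normal equations are

$$(y-Ay,f)_n=\lambda J(Sy,f),\qquad f\in X. \tag{2.1}$$

They show that $S$ and $A$ are linear. Taking $f=Sy'$ gives

$$(y,Ay')_n=(Ay,Ay')_n+\lambda J(Sy,Sy'). \tag{2.2}$$

So $A$ is symmetric and $A^2\le A$, and its eigenvalues lie in $[0,1]$. By (1.1),

$$ER(\lambda)=\|u-Au\|_n^2+\frac{\sigma^2}{n}\operatorname{Tr}A^2 . \tag{2.3}$$

**Lemma 1.** *For every vector $y$ and every $f\in X$,*

$$\|y-Ay\|_n^2\le (y-Ay,y)_n\le\|y-f\|_n^2+\lambda J(f).$$

**Proof.** By (2.1) with $f=Sy$, the middle term equals $\|y-Ay\|_n^2+\lambda J(Sy)$. This is the minimum over $f$ of the right side. ∎

This is essentially Wahba's bias lemma. Adding real and imaginary parts extends it to complex $y$ and $f$, with $J(f)=J(\operatorname{Re}f)+J(\operatorname{Im}f)$. We shall apply it to the plane waves $e_\xi(t)=e^{i\xi\cdot t}$.

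**Lemma 2.**

$$\operatorname{Tr}A=M+\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{(e_\xi-Ae_\xi,\,e_\xi)_n}{\lambda|\xi|^{2m}}\,d\xi .$$

**Proof.** Let $v$ be a real eigenvector, with $Av=av$ and $\|v\|_n=1$, and put $g=Sv$. By (2.1), first with $f=g$ and then with $f\in C_c^\infty$,

$$\lambda J(g)=a(1-a),\qquad \lambda(-\Delta)^m g=\frac{1-a}{n}\sum_{j=1}^n v_j\delta_{t_j}.$$

If $a=1$ then $g\in\mathcal P$. Conversely $S$ reproduces $\mathcal P$, so by unisolvence the eigenvalue $1$ has multiplicity $M$.

Now let $a<1$. Apply $D=\partial^m/\partial x_{i_1}\cdots\partial x_{i_m}$ to the second equation and take Fourier transforms. Since $Dg\in L_2$, this gives, almost everywhere,

$$\lambda|\xi|^{2m}\,\widehat{Dg}(\xi)=(1-a)\,i^m\xi_{i_1}\cdots\xi_{i_m}\,(v,e_\xi)_n .$$

The sum of $\xi_{i_1}^2\cdots\xi_{i_m}^2$ over all indices is $|\xi|^{2m}$, so Plancherel's theorem yields

$$a(1-a)=\lambda J(g)=\frac{(1-a)^2}{(2\pi)^d}\int\frac{|(v,e_\xi)_n|^2}{\lambda|\xi|^{2m}}\,d\xi .$$

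Divide by $1-a$ and sum over the members of an orthonormal eigenbasis that have $a<1$. The left sides add up to $\operatorname{Tr}A-M$, and $\sum(1-a)|(v,e_\xi)_n|^2=(e_\xi-Ae_\xi,e_\xi)_n$. ∎

**Lemma 3.** *There is a constant $C_1$, depending only on $m$, $d$ and $\Omega$, such that for every unisolvent design and every $\lambda>0$,*

$$\operatorname{Tr}A\le M+C_1\lambda^{-d/2m}.$$

**Proof.** Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$. Let $p$ be the Taylor polynomial of $e_\xi$ at $0$ of degree $m-1$, and set

$$f=p+\chi\,(e_\xi-p).$$

Then $f=e_\xi$ on $\Omega$. The derivatives of $e_\xi$ of order $m$ are bounded by $|\xi|^m$. By Taylor's formula, the derivatives of $e_\xi-p$ of orders $0,\dots,m$ are therefore bounded by $C|\xi|^m$ on the support of $\chi$. Leibniz's rule gives $J(f)\le C_0|\xi|^{2m}$, with $C_0$ independent of $\xi$.

Lemma 1, applied once with this $f$ and once with $f=0$, now gives

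$$(e_\xi-Ae_\xi,e_\xi)_n\le\min(C_0\lambda|\xi|^{2m},\,1).$$

Hence the integral in Lemma 2 is at most

$$\int\min\Big(C_0,\frac1{\lambda|\xi|^{2m}}\Big)d\xi=\lambda^{-d/2m}\int\min(C_0,|\eta|^{-2m})\,d\eta .$$

The last integral is finite because $2m>d$. ∎

**Theorem 1.** *Let $\Omega$ be compact and $u\in H^m(\Omega)$. For every unisolvent design and every $\lambda>0$,*

$$ER(\lambda)\le\lambda J(u)+\frac{\sigma^2}{n}\big(M+C_1\lambda^{-d/2m}\big).$$

*In particular, $\lambda=n^{-2m/(2m+d)}$ gives $ER(\lambda)=O(n^{-2m/(2m+d)})$.*

**Proof.** In (2.3), bound the first term by Lemma 1 with $y=f=u$. Bound the second by $\operatorname{Tr}A^2\le\operatorname{Tr}A$ and Lemma 3. ∎

**Remark.** Wahba's second theorem assumes, in addition to the eigenvalue conjecture, that the squared bias in (2.3) is $O(\lambda^2)$. Under that assumption alone, Lemma 3 with $\lambda=n^{-2m/(4m+d)}$ gives $ER(\lambda)=O(n^{-4m/(4m+d)})$ for all unisolvent designs. The eigenvalue conjecture itself is neither used nor proved here.

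We turn to ii) and iii). We need the following standard consequence of the Sobolev and Poincaré inequalities (Brenner and Scott (2008), Chapter 4). For each ball $B$ of radius $h$ and each $f\in X$, there is $p\in\mathcal P$ with

$$\sup_B|f-p|^2\le Ch^{2m-d}J_B(f). \tag{2.4}$$

Here $J_B$ is $J$ with the integrals restricted to $B$, and $C$ depends only on $m$ and $d$.

The next lemma is a sampling inequality of a well known kind; compare Duchon (1978), Utreras (1988) and Arcangéli, López de Silanes and Torrens (2007). We include a proof under (A) and (B).

**Lemma 4.** *Assume (A) and (B). For all large $n$ and all $f\in X$,*

$$\int_\Omega f^2\le C\big(\|f\|_n^2+\delta_n^{2m}J(f)\big).$$

**Proof.** The space $\mathcal P$ is finite dimensional and invariant under translations and dilations. So there is $L\ge1/\kappa$, depending only on $m,d,\kappa$, such that

$$\sup_B|p|+h\sup_B|\nabla p|\le L\sup_{B'}|p|,\qquad p\in\mathcal P,$$

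whenever $B'\subset B$ are balls of radii $\kappa h/2$ and $h$. Put $\delta=\delta_n$ and $h=2L\delta$. For large $n$ we have $h\le h_0$.

Fix $x\in\Omega$, let $B=B(x,h)$, and take $p$ from (2.4). By (A), $\Omega\cap B$ contains a ball of radius $\kappa h$. Let $B'$ be the concentric ball of half that radius, and let $s$ maximize $|p|$ on $B'$.

Since $\delta\le\kappa h/2$, the ball $B(s,\delta)$ lies in $\Omega\cap B$. On that ball,

$$|p|\ge(1-L\delta/h)\,|p(s)|=\tfrac12|p(s)|\ge|p(x)|/(2L).$$

Thus each $t_i\in B(s,\delta)$ satisfies

$$|f(x)|\le2L|f(t_i)|+(2L+1)\sup_B|f-p|.$$

Square, and average over these $t_i$, of which there are at least $cn\delta^d$. With (2.4) this gives

$$f(x)^2\le C\Big(\frac1{n\delta^d}\sum_{t_i\in B(x,h)}f(t_i)^2+h^{2m-d}J_{B(x,h)}(f)\Big).$$

Integrate over $x\in\Omega$. Any given point belongs to $B(x,h)$ for a set of $x$ of measure at most $Ch^d$, so Fubini's theorem gives the result. ∎

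**Lemma 5.** *Let $u$ be defined on $\mathbb R^d$ by (1.4). Then $u\in X$, and $J(u,f)=\int_\Omega\rho f$ for all $f\in X$.*

**Proof.** Since $\rho$ annihilates $\mathcal P$, (2.4) on a ball containing $\Omega$ gives $|\int_\Omega\rho f|\le CJ(f)^{1/2}$. By the Riesz theorem in $X/\mathcal P$, some $w\in X$ satisfies $J(w,f)=\int_\Omega\rho f$ for all $f\in X$. It remains to show that $u-w\in\mathcal P$.

Both $u$ and $w$ solve $(-\Delta)^m(\cdot)=\rho$, with $\rho$ extended by zero. So for any derivative $D$ of order $m$, the distribution $D(u-w)$ is polyharmonic, and hence smooth.

For large $|t|$ we have $Du(t)=\int_\Omega DE_m(t-s)\rho(s)\,ds$. Subtracting from $DE_m(t-s)$ its Taylor polynomial in $s$ of degree $m-1$ leaves the integral unchanged. The derivatives of $E_m$ of order $2m$ are $O(|t|^{-d})$, so $Du(t)=O(|t|^{-d})$.

It follows that $D(u-w)\in L_2(\mathbb R^d)$. Its Fourier transform vanishes away from the origin, so $D(u-w)=0$. ∎

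The duality step that doubles the order of the bias in the next proof is known from Schaback (1999) for interpolation, and from Tuo, Wang and Wu (2020) for kernel ridge regression.

**Theorem 2.** *Assume (A) and (B).*

*(a) If $u\in H^m(\Omega)$, $\delta_n=O(n^{-1/(2m+d)})$ and $\lambda=n^{-2m/(2m+d)}$, then $E\bar R(\lambda)=O(n^{-2m/(2m+d)})$.*

*(b) If $u$ has the form (1.4), $\delta_n=O(n^{-1/(4m+d)})$ and $\lambda=n^{-2m/(4m+d)}$, then $ER(\lambda)$ and $E\bar R(\lambda)$ are $O(n^{-4m/(4m+d)})$.*

**Proof.** Put $\|f\|_\lambda^2=\|f\|_n^2+\lambda J(f)$. In both cases $\delta_n^{2m}=O(\lambda)$, so for large $n$ Lemma 4 gives

$$\int_\Omega f^2\le C\|f\|_\lambda^2,\qquad f\in X. \tag{2.5}$$

It is therefore enough to bound $E\|u_\lambda-u\|_\lambda^2$.

Let $r=u-Su$, so that $u_\lambda-u=S\varepsilon-r$. By (2.2), $\|S\varepsilon\|_\lambda^2=(\varepsilon,A\varepsilon)_n$. Hence, by Lemma 3,

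$$E\|u_\lambda-u\|_\lambda^2=\|r\|_\lambda^2+\frac{\sigma^2}{n}\operatorname{Tr}A\le\|r\|_\lambda^2+\frac{\sigma^2}{n}\big(M+C_1\lambda^{-d/2m}\big). \tag{2.6}$$

Equation (2.1) with $y=u$ and $f=r$ says that

$$\|r\|_\lambda^2=\lambda J(u,r).$$

In case (a), the Cauchy–Schwarz inequality gives $\|r\|_\lambda^2\le\lambda J(u)$. In case (b), Lemma 5 and (2.5) give

$$\|r\|_\lambda^2=\lambda\int_\Omega\rho r\le C\lambda\|\rho\|_{L_2}\|r\|_\lambda,$$

so $\|r\|_\lambda^2=O(\lambda^2)$. Inserting the stated values of $\lambda$ in (2.6) completes the proof. ∎

**Example.** Condition (B) cannot be replaced by (1.3) in any of the conclusions of Theorem 2. Take $d=m=1$, $\Omega=[0,1]$, $\sigma>0$ and, for large $n$,

$$u(t)=\cos\pi t,\qquad \tau=1/\log n,\qquad t_i=\tau+(1-\tau)i/n .$$

Conditions (A) and (1.3) hold. Since $u'(0)=u'(1)=0$, the function $u$ has the form (1.4) on $\Omega$, with $E_1(t)=-|t|/2$ and $\rho=\pi^2\cos\pi t$. By (2.1),

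$$-\lambda(Sy)''=\frac1n\sum_i(y-Ay)_i\,\delta_{t_i}. \tag{2.7}$$

As $(Sy)'\in L_2$, every $Sy$ is a broken line which is constant outside $[t_1,t_n]$.

*The integrated error.* For all data and all $\lambda$,

$$\bar R(\lambda)\ge\min_\gamma\int_0^\tau(\cos\pi t-\gamma)^2\,dt\ge \tau^5/C .$$

So $\inf_\lambda E\bar R(\lambda)$ decays more slowly than any power of $n$.

*The error at the design points.* Suppose that $ER(\lambda)=O(n^{-4/5})$ for some sequence $\lambda=\lambda_n$. A broken line of the above kind with values $f_i$ has $J=\frac n{1-\tau}\sum(f_{i+1}-f_i)^2$. The eigenvalues of $A$ are therefore

$$\Big(1+\frac{4n^2\lambda}{1-\tau}\sin^2\frac{\pi j}{2n}\Big)^{-1},\qquad j=0,\dots,n-1 .$$

Those with $j\le\lambda^{-1/2}$ are bounded away from zero, so $\operatorname{Tr}A^2\ge\min(n,\lambda^{-1/2})/C$. Now (2.3) forces $\lambda\ge n^{-2/5}/C$. It also gives, for $r=u-Su$,

$$\|r\|_n=O(n^{-2/5})=O(\lambda).$$

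The interval $I=[\tau,\tau+\tau^3]$ contains at most $2n\tau^3$ design points, and there are none to its left. By (2.7) and the Cauchy–Schwarz inequality, almost everywhere on $I$,

$$|(Su)'|\le\lambda^{-1}\|r\|_n(2\tau^3)^{1/2}=O(\tau^{3/2}).$$

But $u'\le-2\pi\tau$ on $I$, so $r'\le-\tau$ almost everywhere on $I$ for large $n$. Hence $|r|\ge\tau^4/4$ throughout the first or the last quarter of $I$. Each quarter contains at least $n\tau^3/5$ design points, so $\|r\|_n^2\ge\tau^{11}/80$. This contradicts $\|r\|_n=O(n^{-2/5})$.
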